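# Relay-Tree: The Cost of Unknown Breakpoints for Range Queries under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise linear (PL) models have been proposed so that the accuracy of range queries under local differential privacy (LDP) depends on the shape of the data more than on the domain size. We determine how much such a model can save. Suppose that a distribution on $d$ values has $K$ linear pieces with unknown breakpoints, and put $J=\log\min(d,1/\alpha)$. For $\epsilon\le1$ and $6\le K\le 2^J$, we prove that answering all range queries within $\alpha$ requires

$$\Omega\left(\frac{\log d+J^2\log(1+K/J)}{\epsilon^2\alpha^2}\right)$$

users, under any form of interaction. Our protocol, Relay-Tree, matches this bound for all $K=\Omega(J)$ and for bounded $K$. In between, it is within a factor polylogarithmic in $J/K$. It also applies to arbitrary distributions, with an additional error proportional to their distance from the PL model. The full saving needs many rounds: with about $J$ pieces, $r$ rounds require $\Omega(J^{2+1/(2^r-1)}/(\epsilon\alpha)^2)$ users.

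## 1 Introduction

Local differential privacy lets a collector learn about a population from reports that users randomize themselves. A basic task in this model is to answer range queries, which ask for the probability of an interval. The standard solution is a hierarchical tree over the domain [2]. It answers all ranges within $\alpha$ using $O(\log^3d/(\epsilon\alpha)^2)$ users, whatever the distribution looks like.

Wang, Ye, Hu and Meng [1] observed that real distributions are often described well by a few line segments. Their PriPL-Tree uses one group of users to find the segments and a second group to estimate a small tree over them. It performs well experimentally. Its analysis bounds the node variances once the segments are chosen, but gives no rate for finding them. This leaves the central question open: **how many users does a distribution with $K$ unknown segments require?**

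With known breakpoints, $O(\log^3K/(\epsilon\alpha)^2)$ users suffice, so one might expect a polylogarithmic dependence on $K$ in general. We show that the cost grows *linearly* in $K$ until $K$ reaches $J=\log\min(d,1/\alpha)$, and logarithmically afterwards. Our contributions are as follows.

- **A protocol for unknown breakpoints.** Relay-Tree attains the bound in the abstract up to a factor $\min\{K,\log^{13}(2+J/K)\}$, with one bit per user (Theorem 1). Its main component is a test that uses a weak signal at a fine scale to find a stronger signal at a coarser scale.
- **A lower bound for all protocols.** The bound holds under full interaction, already for piecewise constant distributions (Theorem 2).
- **The need for interaction.** With about $J$ pieces, one round requires order $J^3/(\epsilon\alpha)^2$ users, and two rounds require order $J^{7/3}/(\epsilon\alpha)^2$ (Theorem 3). On domains of size polynomial in $1/\alpha$, the optimum is of order $J^2/(\epsilon\alpha)^2$.

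Section 2 sets up the problem. Section 3 presents the protocol and Section 4 the lower bounds. Section 5 compares the rates, Section 6 reviews related work, and Section 7 concludes. The proofs are in Appendices A–C.

## 2 Preliminaries

### 2.1 Local Differential Privacy (LDP)

A protocol may use public randomness. At each step, the transcript so far selects a user. That user posts a message computed from their own value, their private randomness and the transcript. A user may speak repeatedly. We write the proofs for discrete transcripts; in general, densities replace probabilities.

**Definition 1.** A protocol is $\epsilon$-LDP if changing one user's value changes the probability of every transcript by a factor of at most $e^\epsilon$. It has *$r$ rounds* if the users form $r$ groups and each user sends one $\epsilon$-LDP message, through a randomizer chosen from the earlier groups' messages and public randomness.

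We use one mechanism and two published search procedures. Write $\langle f,\mu\rangle_v=\sum_{t\in v}f(t)\mu(t)$, and omit $v$ when it is the whole domain.

**Parallel measurement** (a standard random-sign mechanism, as in [4]). Fix disjoint intervals $v$ and a function $f$ with values in $[-1,1]$. Let $\theta=\tanh(\epsilon/2)$. For each new user, draw independent uniform public signs $\xi_v$. A user with value $t\in v$ reports a sign $Z$ of mean $\theta\xi_vf(t)$. A user outside all the intervals reports a uniform sign.

If values have law $p$, then $\mathbb E[\xi_vZ]=\theta\langle f,p\rangle_v$ for every $v$. By Hoeffding's inequality, $O(s/(\epsilon\eta)^2)$ users estimate all these quantities, each within $\eta$ except with probability $2^{-s}$. We say that the measurement has **cost** $s/\eta^2$, so one unit of cost is $O(\epsilon^{-2})$ users. For known $q$, subtraction gives estimates of $\langle f,p-q\rangle_v$. We never need independence between the estimates for different intervals.

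**Noisy binary search** [5, Theorem 1.1]. Consider $n$ coins with nondecreasing heads probabilities $p_i$, where $p_1\le1/2\le p_n$. Let $\eta<1/4$ and $\delta<1/2$. With probability $1-\delta$, a total of $O(\eta^{-2}\log(n/\delta))$ adaptive flips finds an $i$ such that $[p_i,p_{i+1}]$ meets $(1/2-\eta,1/2+\eta)$.

**Median elimination** [6]. Consider $n$ arms with rewards in $[-2,2]$. With probability $0.99$, a fixed number $O(n/\eta^2)$ of pulls finds an arm whose mean is within $\eta$ of the best.

### 2.2 Problem Definition

Each of $N$ users holds an independent sample from a distribution $p$ on $[d]$. Throughout, $0<\epsilon\le1$, $d\ge2^{16}$ and $0<\alpha\le2^{-16}$. We write $\log$ for the binary logarithm and $c,C$ for positive absolute constants. Table 1 lists the notation.

**Table 1: Notations**

| Symbol | Description |
|---|---|
| $L$, $J$ | $\log d$ and $\log\min(d,1/\alpha)$ |
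| $F_\mu(t)$ | $\mu(\{1,\dots,t-1\})$, for a signed measure $\mu$ |
| $\lVert\mu\rVert$ | Largest absolute mass of an interval |
| $\lVert\mu\rVert_{1,v}$ | $\sum_{t\in v}\lvert\mu(t)\rvert$ |
| $\mathcal P_K$ | Distributions whose mass function is affine on each of at most $K$ intervals partitioning $[d]$ |
| $\mathrm{opt}_K(p)$ | $\min_{q\in\mathcal P_K}\lVert p-q\rVert_1$ |
| $\Phi$ | $J^2\log(1+K/J)$ |
| $\rho$ | $\min\{K,\log^{13}(2+J/K)\}$ |

Let $N^*(K)$ be the least $N$ for which some $\epsilon$-LDP protocol answers all range queries simultaneously within $\alpha$, with probability at least $2/3$, for every $p\in\mathcal P_K$. Define $N_r^*(K)$ in the same way for $r$ rounds. With $k=\min(K,J)$, we have

$$\Phi=\Theta\big(Jk\log(2+K/k)\big).\tag{1}$$

### 2.3 Existing Methods

The hierarchical tree over $M$ consecutive cells makes one measurement per layer [2]. With $n$ users per layer, the error of a prefix is a sum of $O(n\log M)$ independent centered terms of size $O(1/(\theta n))$. Hoeffding's inequality and a union bound therefore give all $M$ prefixes within $\eta$, with probability $0.99$, at cost

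$$O(\log^3M/\eta^2).\tag{2}$$

Taking $M=d$ gives the general bound quoted in the introduction. If the breakpoints are known, the two halves of each piece can serve as cells, so $M\le2K$.

### 2.4 Observations and Challenges

**(1) Small features add up.** There is room for $k=\min(K,J)$ nested features at different scales, up to a constant factor. If each shifts the same range by $\alpha/k$, they cannot all be ignored.

**(2) Locating small features directly is expensive.** Identifying one of $2^J$ positions by measurements of accuracy $\alpha/k$ costs order $Jk^2/\alpha^2$. At $k=J$, this removes the entire benefit of the model.

The challenge is to locate a whole stack of features at cost about $Jk/\alpha^2$. A protocol that spreads this budget evenly over the scales can barely notice the stack.

## 3 Relay-Tree

### 3.1 Design Rationale

We maintain a hypothesis $q\in\mathcal P_K$ and repeatedly halve its error. To do so, we find a small partition such that $F_{p-q}$ varies little within each cell. A hierarchical tree on that partition then corrects $q$.

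To detect a stack of small features, we first sample a few scales and catch one feature. That feature reveals a few digits of its own location. Those digits let us measure several coarser features together, which doubles the signal. The next step needs about twice as many digits, but each digit costs a quarter as much. The costs therefore form a convergent series.

### 3.2 Workflow of Relay-Tree

A *tree* is an interval of power-of-two length, halved repeatedly to a common depth. Its leaves have height $0$ and may contain many values. Put $\gamma=1/400$. The procedure $\mathrm{Refine}(q,\tau)$ takes $q\in\mathcal P_K$ and $\tau\in[\alpha,1]$, and has three phases.

**Phase 1: Leaf Preparation.** Split each piece of $q$ into at most $L+1$ intervals of power-of-two length. Grow a tree on each, stopping at singletons or at depth $\lceil\log(2/(\gamma\tau))\rceil$. Call these trees *blocks*.

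Measure $p(x)$ for every leaf $x$ with accuracy $\gamma\tau$. A non-singleton leaf is *heavy* if its estimate is at least $3\gamma\tau$. Mark the left endpoint of each heavy leaf. Using noisy binary search (Appendix B.1), add further marks so that every value $t$ in the leaf satisfies $p([z,t))\le2\gamma\tau$, where $z$ is the last mark at or before $t$.

**Phase 2: Height Halving.** Let $W_0=O(J)$ be a power of two bounding all possible block heights. For $j=1,\dots,\log W_0$, put $W_j=W_0/2^j$ and $\sigma_j=\gamma\tau/j^2$. In all blocks of height greater than $W_j$, do the following in parallel.

1. Test every node of height $W_j$. For each power of two $\kappa\le\min(W_j,8K)$, run the test of Section 3.3 with parameters $(\sigma_j,\kappa)$, repeating it $\lceil C\log(2j(2+K/\kappa))\rceil$ times. A node is *flagged* if any run flags it.
2. Make each flagged node, with its subtree, a new block. Turn each unflagged tested node into a leaf.
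3. Cut the rest of the old block into maximal subtrees that contain no flagged node. Each becomes a block.

After step $j$, the blocks partition $[d]$ and have height at most $W_j$. The leaves remaining at the end are the *cells*. Mark their left endpoints.

**Phase 3: Tree Estimation.** If there are more than $M_{\max}=KL\,2^{C\log^2J}$ marks, return $F_q$. Otherwise, use (2) to obtain estimates $\widetilde F(z)$ of $F_p(z)$ within $\gamma\tau$ at all marks. For $t$ in a heavy leaf, let $z(t)$ be the last mark at or before $t$. For other $t$, let $z(t)$ be the left endpoint of its cell. Return

$$\widehat F(t)=\widetilde F(z(t))+q([z(t),t)),\qquad \widehat F(d+1)=1.$$

**Response to Range Queries.** Let $q_0$ be uniform and $n_0=\lceil\log(1/\alpha)\rceil$. For $i=0,\dots,n_0-1$, take the pointwise median of $C(n_0-i)$ runs of $\mathrm{Refine}(q_i,2^{-i})$. Choose $q'\in\mathcal P_K$ with $F_{q'}$ closest to this median in the maximum norm. Set $q_{i+1}=q'$ if $\|q'-q_i\|\le2^{1-i}$, and $q_{i+1}=q_i$ otherwise. Answer all queries from $\widehat p=q_{n_0}$.

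### 3.3 The Relay Test

Let $\mu=p-q$, let $w$ be a tree of height $W$, and let $x$ be one of its leaves. Write $v_h$ for the ancestor of $x$ at height $h$. For $h<W$, let $b_h$ be the $\mu$-mass of the left sibling of $v_h$, or $0$ if $v_h$ is a left child. Then $\sum_hb_h=\mu(w_{<x})$, where $w_{<x}$ is the part of $w$ to the left of $x$.

Call $x$ a **$(\sigma,\kappa)$-witness** if

$$\Big|\sum_hb_h\Big|\ \ge\ \sigma+\sum_{h:\,|b_h|<\sigma/\kappa}|b_h|.\tag{3}$$

In words, the discrepancy is at least $\sigma$ even after its small terms are discounted.

**Lemma 1.** Let $\kappa\le W$ be powers of two and $0<\sigma\le1$. There is a test of cost

$$O\big(W\kappa\min\{\kappa,\log^{13}(2W/\kappa)\}/\sigma^2\big)$$

with the following properties.

1. If $w$ has a $(\sigma,\kappa)$-witness, it is flagged with probability at least $1/3$.
2. If $\|\mu\|_{1,w}<\sigma/(4\kappa)$, it is flagged with probability at most $2^{-W}$.
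3. The same users serve any number of disjoint trees of height $W$.

The exponentially small probability in the second property lets Phase 2 test up to $2^{W_j}$ nodes per block. Appendix A constructs the test.

### 3.4 Privacy and Performance Analysis

**Privacy Analysis.** Each user sends one sign, whose probabilities lie between $(1-\theta)/2$ and $(1+\theta)/2$. These numbers have ratio $e^\epsilon$, so the protocol is $\epsilon$-LDP on every input.

**Error Analysis.** Appendix B proves the following guarantee.

**Theorem 1.** Let $1\le K\le2^J$. Relay-Tree uses $O((L+\rho\Phi)/(\epsilon\alpha)^2)$ users. For **every** distribution $p$ on $[d]$, with probability at least $0.9$,

$$\|\widehat p-p\|\le\max\{\alpha,\ 2000\,\mathrm{opt}_K(p)\}.$$

A variant attains error $\alpha$ for every $p$, with the same probability, using $O((L+J^3)/(\epsilon\alpha)^2)$ users.

## 4 Lower Bounds and Limited Interaction

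The hard distributions are stacks of features around a hidden point. Each feature has a sign determined by one binary digit of that point. The features then add up in the range that ends at the point, but behave like martingale differences in any fixed measurement.

**Theorem 2.** For $6\le K\le2^J$,

$$N^*(K)\ge c\,\frac{L+\Phi}{\epsilon^2\alpha^2}.$$

The same construction limits how quickly information can accumulate from one round to the next.

**Theorem 3.** For every $K\ge J+2$ and $r\ge1$, with $c$ independent of $r$,

$$N_r^*(K)\ge c\,\frac{J^{\,2+1/(2^r-1)}}{\epsilon^2\alpha^2}.$$

Both theorems are proved in Appendix C.

## 5 Evaluation

Our evaluation is analytical. Table 2 collects the consequences of Theorems 1 and 2.

**Table 2: Users needed, in units of $1/(\epsilon\alpha)^2$**

| Number of pieces | $N^*(K)$ |
|---|---|
| Bounded $K\ge6$ | $\Theta(L)$ |
| $6\le K\le J$ | $\Omega(L+JK)$ and $O(L+\rho JK)$ |
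| $J\le K\le2^J$ | $\Theta(L+J^2\log(1+K/J))$ |
| Larger $K$, or arbitrary distributions | $\Theta(L+J^3)$ |

**Impact of Domain Size $d$.** Once $d\ge1/\alpha$, the domain enters only through an additive $\log d$, and this term is necessary. The hierarchical tree pays $\log^3d$.

**Impact of Segment Number $K$.** Suppose that $L=O(J)$. Compared with arbitrary distributions, the PL model saves a factor of order $J^2$ for bounded $K$ and of order $J$ for $K=\Theta(J)$. The saving is bounded exactly when $\log K=\Omega(J)$.

**Impact of Round Number $r$.** Suppose also that $J+2\le K=O(J)$. Theorem 3 and (2) give $N_1^*(K)=\Theta(J^3/(\epsilon\alpha)^2)$, so in one round the PL model saves only a constant factor. Every two-round protocol, including PriPL-Tree, needs $\Omega(J^{1/3})$ times the optimal number of users. Reaching the optimal order takes at least $\log\log J-O(1)$ rounds.

**Limitations.** We do not close the gap $\rho$ when $1\ll K\ll J$; it is at most $(\log\log(1/\alpha))^{O(1)}$. Our results concern the largest error over all ranges, whereas the experiments in [1] average squared error over random ranges. Relay-Tree takes $K$ as input, uses many rounds and has large constants. We make no claim about its running time or practical performance.

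## 6 Related Work

**Range Queries under LDP.** Hierarchical methods were analyzed in [2], and data-dependent trees were developed in [1, 3]. Edmonds, Nikolov and Ullman [9] proved non-interactive lower bounds for thresholds on arbitrary distributions. Aamand et al. [8] showed that one quantile takes $\Theta(\log d/(\epsilon\alpha)^2)$ users under sequential interaction. Our use of noisy binary search and our proof of the $\log d$ term follow theirs. Liu, Chang and Hu [10] determined the integrated squared error for distribution functions with smooth densities, using an information budget shared across scales. In the central model, Bairaktari, Dahl and Larsen [11] used Haar wavelets to prove a $\log^{3/2}$ lower bound on the maximum error of prefix sums. None of these lower bounds addresses the number of pieces.

**Piecewise Polynomial Learning.** Chan et al. [12] studied the non-private problem. The closest private result is by Afzali, Ashtiani and Sabato [7]. They learn piecewise polynomials in total variation, efficiently and in one round. Their private step estimates all prefixes with the $\log^3d$ hierarchical tree, and the shape assumption is used afterwards. We determine how much that assumption can help in the private step itself.

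**Adaptive Sensing and Information Bounds.** Using partial location information to strengthen later measurements is an idea from adaptive sparse recovery [13] and distilled sensing [14]. Detection of a weak signal along a hidden tree path was studied in [15]. Acharya et al. [16] separated interactive from non-interactive private estimation of sparse means. Our Lemma 4 is a standard consequence of transcript factorization, in the style of [17]. Our Merge operation is a noisy version of the parallel scan in [18].

## 7 Conclusion

For range queries under LDP, unknown breakpoints contribute order $J^2\log(1+K/J)/(\epsilon\alpha)^2$ users beyond the cost of searching the domain. This is exact up to constants for $K=\Omega(J)$ and for bounded $K$, and nearly exact in between. In general, no fixed number of rounds attains it. Removing the factor $\rho$ and extending the analysis to multi-dimensional ranges remain open.

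## Appendix A. Technical Details for the Relay Test

We prove Lemma 1. Dividing $\mu$ by $\sigma$ lets us assume $\sigma=1$; the actual costs are then multiplied by $\sigma^{-2}$.

We give two tests and use the cheaper one. Each has a parameter $\lambda\ge1/(2\kappa)$ and searches for a function $f$ with $|f|\le1$ and $|\langle f,\mu\rangle_w|\ge\lambda$. It then *confirms* $f$ by a fresh measurement with accuracy $\lambda/4$ and failure probability $2^{-W-10}$. It flags $w$ if the estimate has absolute value at least $3\lambda/4$.

Confirmation costs $O(W/\lambda^2)$ and gives property 2 regardless of the search. For property 1, it suffices that the search succeeds with probability $0.4$ when a witness exists.

We will use one fact repeatedly. If real numbers are added with independent uniform signs, then with probability at least $1/2$ the absolute sum is at least the absolute value of any one prescribed term. This follows by flipping that term's sign.

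### A.1 A Test of Cost $O(W\kappa^2)$

A witness has some $|b_h|\ge1/\kappa$. For each $h<W$, let $f_h$ assign independent signs to the nodes of height $h$. With probability at least $1/2$, one of the $2W$ functions $\pm f_h$ has inner product at least $1/\kappa$ with $\mu$ on $w$.

Treat these functions as arms. One user supplies the reward $\xi_wZ-\theta\langle f,q\rangle_w$, whose mean is $\theta\langle f,\mu\rangle_w$. Median elimination with accuracy $\theta/(2\kappa)$ completes the search with $\lambda=1/(2\kappa)$, at cost $O(W\kappa^2)$. Disjoint trees can pull different arms using the same user, which gives property 3.

### A.2 Two Operations

Fix a witness $x$, for the analysis only. A *window* is a set of heights $[h,h')\subseteq[0,W)$. It is *dyadic* if its length is a power of two that divides $h$. Its sum

$$S(h,h')=\sum_{h\le g<h'}b_g$$

is the $\mu$-mass of the part of $v_{h'}$ to the left of $v_h$.

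A *probe* is a pair $(h,f)$ with $|f|\le1$. Its *strength* is $|\langle f,\mu\rangle_{v_h}|$. The following operations act on all nodes in parallel and do not know $x$. Both have a confidence parameter $s$.

**Lift.** The input is a probe $(h,f)$, a window $[h,h')$ and a number $\lambda$. Measure $f$ on the nodes of height $h$, with accuracy $\lambda/4$ and failure probability $2^{-s-(h'-h)}$. Inside each node $v$ of height $h'$, select the eight descendants of height $h$ with the largest absolute estimates, or all of them if there are fewer. Output nine probes at height $h'$, defined inside each $v$ as follows.

- The first equals $f$ times the sign of the estimate on each selected node, and is zero elsewhere.
- Each of the others is the indicator of the part of $v$ to the left of one selected node. Unused outputs are zero.

The cost is $O((h'-h+s)/\lambda^2)$. Except with probability $2^{-s}$, all estimates inside $v_{h'}$ are accurate. In that case:

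> **(L)** If $h'=h+1$, some output has strength $|b_h|$. If the input has strength at least $\lambda$, some output has strength at least $\min\{4\lambda,|S(h,h')|\}$.

Indeed, if $v_h$ is selected, one indicator has strength $|S(h,h')|$. This always happens when $h'=h+1$. If $v_h$ is not selected and the input has strength at least $\lambda$, then eight nodes have absolute estimates at least $3\lambda/4$. Each contributes at least $\lambda/2$ to the first output.

**Merge.** The input is a number $\lambda$ and a list of $M\ge2$ probes in nondecreasing order of height. For $e=0,\dots,\lceil\log M\rceil-1$, simultaneously update every entry $m>2^e$ as follows.

1. Make $s$ copies of entry $m-2^e$. In each copy, multiply the function by independent signs on the nodes of its own height. Regard the copy as a probe at the height of entry $m$.
2. Measure these copies and entry $m$ at that height, with accuracy $\eta=\lambda/(2\lceil\log M\rceil)$ and failure probability $2^{-s}$.
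3. On each node of that height, keep the function with the largest absolute estimate.

Except with probability $2^{-s}$, some copy is at least as strong as entry $m-2^e$. Accurate measurements lose at most $2\eta$ in step 3. By induction on $e$, the following holds except with probability $M\lceil\log M\rceil(s+2)2^{-s}$.

> **(M)** The final strength of each entry is at least the largest initial strength among that entry and its predecessors, minus $\lambda$.

The cost is $O(Ms^2\log^3M/\lambda^2)$.

### A.3 The Relay and Its Cost

Define

$$\lambda_i=\frac{2^{i-1}}{\kappa},\qquad \ell_i=100+i+\log\frac W\kappa,\qquad \pi_i=\min\{1,\lambda_i\ell_i^5\}.$$

Let $i^*$ be the first $i\ge0$ with $\pi_i=1$. Then

$$\tfrac12\le W\lambda_i\le2^{\ell_i}\quad(i\ge0),\qquad \lambda_i\le3\ell_i^{-5}\quad(1\le i\le i^*).\tag{4}$$

For each $0\le i\le i^*$, form a set $A_i$ by including every dyadic window of length at most $4^{\ell_i}$ independently with probability $\pi_i$. Put $A_{i^*+1}=\emptyset$.

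The expected total length of $A_i$ is at most $3W\lambda_i\ell_i^6$. Stop without flagging if some $A_i$ has total length above $3W\lambda_i\ell_i^8$. By Markov's inequality, this has probability at most $\sum_i\ell_i^{-2}<0.02$.

**Pass $i$**, for $i=0,\dots,i^*$, uses $s=\lceil C\ell_i\rceil$ and has three steps.

1. For each $[h,h')\in A_i$, apply Lift to $(h,g_{i-1,h})$ with parameter $\lambda_{i-1}$. Here $g_{-1,h}=0$.
2. List the outputs by height. Add zero probes at heights $0$ and $W$, and at the lower end of every window of $A_{i+1}$. Place them after the outputs of equal height.
3. Apply Merge with parameter $\lambda_i$. Let $g_{i,h}$ be the final function of the entry added at height $h$.

Finally, confirm $g_{i^*,W}$ with $\lambda=\lambda_{i^*}$. All trees use the same sets $A_i$, and hence the same schedule of measurements. This gives property 3.

The list in pass $i$ has $M=O(W\lambda_i\ell_i^8)$ entries, so $\log M=O(\ell_i)$. The pass therefore costs $O(W\ell_i^{13}/\lambda_i)$. Confirmation obeys the same bound with $i=i^*$, because $\lambda_{i^*}\ell_{i^*}^5\ge1$. The total is

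$$O\Big(W\kappa\sum_{i\ge0}2^{-i}\ell_i^{13}\Big)=O\big(W\kappa\log^{13}(2W/\kappa)\big).$$

For large enough $C$, all instances of (L) and (M) hold together with probability at least $0.99$. We assume this below.

### A.4 The Relay Detects a Witness

By (M), it suffices that pass $i^*$ produces a Lift output of strength at least $2\lambda_{i^*}$. If some $|b_h|\ge2\lambda_{i^*}$, this follows from (L), since $A_{i^*}$ contains every unit window. This case always applies when $i^*=0$. We may therefore assume $i^*\ge1$ and, by (4),

$$|b_h|<2\lambda_{i^*}\le\ell_{i^*}^{-2}\quad\text{for all }h.\tag{5}$$

By symmetry, assume $S(0,W)>0$.

**Dividing the heights.** By (3), the terms with $|b_h|\ge1/\kappa=2\lambda_0$ have total absolute value at least $1$. Let $h_0$ be the first height such that those with $h<h_0$ total at least $1/4$. By (5) they total at most $1/2$, so (3) gives $S(h_0,W)\ge1/2$.

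For $1\le i\le i^*$, let $h_i$ be the first height with $S(h_{i-1},h_i)\ge\ell_i^{-2}$. Each such sum is at most $2\ell_i^{-2}$ by (5). Since $\sum_i2\ell_i^{-2}<1/2$, all the $h_i$ exist. Put $h_{-1}=0$.

Let $E_i$ be the event that at least one of the following holds.

- **(a)** For some $j\ge i$, the set $A_j$ contains a window $[h,h+1)$ with $h<h_i$ and $|b_h|\ge2\lambda_j$.
- **(b)** We have $i\ge1$, and $A_i$ contains a window inside $[h_{i-1},h_i)$ whose sum is at least $2\lambda_i$.

**Each $E_i$ is likely.** Let $m$ be the total absolute value of the terms in $[h_{i-1},h_i)$ with $|b_h|\ge2\lambda_i$.

Suppose first that $m\ge\ell_i^{-2}/2$, which always holds for $i=0$. Each of these terms satisfies $2\lambda_j\le|b_h|<4\lambda_j$ for some $i\le j<i^*$. Its unit window belongs to $A_j$ with probability at least $|b_h|\ell_i^5/4$. By independence, (a) fails with probability at most $\exp(-\ell_i^3/8)$.

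Otherwise $i\ge1$. Put $\Lambda=10\ell_i\lambda_i$. Scan $[h_{i-1},h_i)$ upward, closing a window whenever its sum reaches $\Lambda$. If $n$ windows are closed, then

$$\ell_i^{-2}\le n(\Lambda+2\lambda_i)+\Lambda+m.$$

Since $\Lambda\le30\ell_i^{-4}$ by (4), we obtain $n\ge1/(8\Lambda\ell_i^2)$. At least half of these windows have length at most

$$2W/n\le160\,\ell_i^3W\lambda_i\le4^{\ell_i}.$$

Each such window is a disjoint union of at most $5\ell_i$ dyadic windows, one of which has sum at least $2\lambda_i$. Thus at least $1/(160\ell_i^3\lambda_i)$ eligible windows would give (b). All are missed with probability at most $\exp(-\ell_i^2/160)$ when $i<i^*$, and with probability zero when $i=i^*$.

Since $\ell_i\ge100+i$, all the events $E_i$ hold with probability at least $0.99$.

**Induction.** Assume that they hold. We claim that for every $i\le i^*$, some pass $j\ge i$ has a Lift output of strength at least $2\lambda_j$ at a height at most $h_i$.

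Case (a) gives the claim directly, and this covers $i=0$. For $i\ge1$, the claim is also immediate if the claim for $i-1$ holds with $j\ge i$.

In the remaining case, (b) holds and the claim for $i-1$ holds with $j=i-1$. Let $[h,h')$ be the window in (b). Since $h\ge h_{i-1}$, property (M) shows that $(h,g_{i-1,h})$ has strength at least $\lambda_{i-1}$. Property (L) then gives an output of strength at least $\min\{4\lambda_{i-1},2\lambda_i\}=2\lambda_i$ at height $h'\le h_i$.

The claim for $i=i^*$ shows that the search succeeds with probability at least $0.9$. This proves Lemma 1. ∎

## Appendix B. Error Analysis of Relay-Tree

**Lemma 2.** Let $K\le2^J$. Then $\mathrm{Refine}(q,\tau)$ always costs $O((L+\rho\Phi)/\tau^2)$. If $\|p-q\|\le\tau$ and $\mathrm{opt}_K(p)\le\gamma\tau$, then $\|\widehat F-F_p\|_\infty\le\tau/16$ with probability at least $0.9$.

Sections B.1–B.3 prove this lemma. Under its hypotheses, choose $p^*\in\mathcal P_K$ attaining $\mathrm{opt}_K(p)$. Write $\mu=\mu^*+\nu$, where $\mu^*=p^*-q$ and $\|\nu\|_1\le\gamma\tau$.

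The domain splits into at most $4K$ *signed pieces*, on each of which $\mu^*$ is affine and does not change sign. Since $\|\mu^*\|\le2\tau$,

$$\|\mu\|_1\le9K\tau.\tag{6}$$

### B.1 Leaf Preparation

A nonnegative affine function on an interval is at most twice its average. Hence every non-singleton leaf $x$ has $q(x)\le\gamma\tau$ and $p(x)\le2\tau$.

At cost $O(L/\tau^2)$, all leaf estimates are accurate with probability $0.99$. A heavy leaf then has $\mu(x)\ge\gamma\tau$, so by (6) there are $O(K)$ heavy leaves. Every other non-singleton leaf has $p(x)\le4\gamma\tau$.

In a heavy leaf, put $G(t)=p([\min x,t))$ for $\min x\le t\le\max x+1$. For each of the $800$ targets $y=\gamma\tau,2\gamma\tau,\dots,2\tau$, consider coins with heads probabilities

$$\tfrac12+\tfrac\theta4\big(G(t)-y\big).$$

To flip coin $t$, choose with equal probability between two signs. The first is $\xi_xZ$, measured for the indicator of $[\min x,t)$. The second is an independent sign of mean $-\theta y$. One user supplies a flip to every heavy leaf, and each flip has the correct law given the past.

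Run noisy binary search with accuracy $\theta\gamma\tau/16$ and failure probability $10^{-5}/d$, stopping at its stated number of flips. When it returns $t$, mark $t+1$ if this lies in $x$. The total cost is $O(L/\tau^2)$. With probability $0.99$, every search with $y\le p(x)$ returns a $t$ such that $[G(t),G(t+1)]$ meets $(y-\gamma\tau/4,\,y+\gamma\tau/4)$.

Let $z$ be the last mark at or before $t'\in x$. If $G(t')-G(z)>2\gamma\tau$, some target lies in $[G(z)+\gamma\tau/2,\,G(t')-\gamma\tau/2]$. Its search returns $t$ with $z<t+1\le t'$, which contradicts the choice of $z$. So the marks have the property required in Phase 1.

### B.2 Height Halving

The next lemma uses linearity to control the small terms in (3).

**Lemma 3.** Suppose that a tree $w$ of height $W$ meets $m$ signed pieces. For every leaf $x$ and every $a>0$,

$$\sum_{h:\,|b_h|<a}|b_h|\le10a\min(m,W)+\|\nu\|_{1,w_{<x}}.$$

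*Proof.* The bound $aW$ is immediate. Let $b_h^*$ be the corresponding terms for $\mu^*$. A term with $|b_h|<a$ and $|b_h^*|\ge2a$ satisfies $|b_h|\le|b_h-b_h^*|$. By the triangle inequality for the other terms, it suffices to show that $\sum_{|b_h^*|<2a}|b_h^*|\le10am$.

The left siblings are consecutive intervals whose lengths are distinct powers of two, decreasing from left to right. Fewer than $m$ of them meet more than one signed piece. These contribute at most $2am$.

Within one signed piece, let $U$ be the longest sibling with $|\mu^*(U)|<2a$, if there is one. The shorter siblings in that piece fill an interval $U'$ immediately to its right, with $|U'|<|U|=n$. Write $|\mu^*|$ as $g+\beta i$, where $g\ge0$ and $i=0$ is the left end of $U$. If $\beta\le0$, then $|\mu^*(U')|\le|\mu^*(U)|$. If $\beta>0$, then

$$|\mu^*(U')|\le(n-1)g+\beta\frac{(n-1)(3n-2)}2\le3|\mu^*(U)|.$$

Each piece therefore contributes at most $8a$. ∎

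**Accuracy.** Condition on the history before step $j$. For a tested node $w$ meeting $m_w$ signed pieces, let $\kappa_w$ be the least power of two that is at least $\min(m_w,W_j)$. This is one of the values of $\kappa$ used in that step. Call $w$ *critical* if it has a $(\sigma_j,\kappa_w)$-witness.

Critical nodes are disjoint and satisfy $\|\mu\|_{1,w}\ge\sigma_j$. By (6), their number is $O(Kj^2)$. The sum of their $m_w$ is at most $4K$ plus their number, so

$$\sum_{w\text{ critical}}\kappa_w=O(Kj^2).$$

By Lemma 1, the repetitions miss a critical $w$ with probability at most $c\kappa_w/(Kj^4)$, where $c$ can be made as small as we wish by increasing $C$. Summing over $w$ and $j$, all critical nodes are flagged with probability $0.99$.

On this event, if a tested node $w$ is unflagged at step $j$, then (3) and Lemma 3 give

$$|\mu(w_{<y})|\le11\sigma_j+\|\nu\|_{1,w_{<y}}$$

for each of its current leaves $y$.

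Now follow the leaf that contains a given original leaf $x$. Whenever it grows, its left endpoint moves across one such interval $w_{<y}$. These intervals are disjoint. If $z$ is the left endpoint of the final cell, then

$$|\mu([z,\min x))|\le11\sum_j\sigma_j+\gamma\tau\le20\gamma\tau.\tag{7}$$

**Number of cells.** Let $n_j$ be the number of blocks before step $j$, so $n_1\le K(L+1)$. By (6), only $O(KJj^2)$ tested nodes have $\|\mu\|_{1,w}\ge\sigma_j/(4W_j)$. Any other node is flagged by a single run with probability at most $2^{-W_j}$.

A block contains at most $2^{W_j}$ tested nodes. There are $J^{O(1)}$ runs, because $\log K\le J$. Each flagged node creates at most $W_j+1$ blocks. Hence

$$\mathbb E\,n_{j+1}\le J^{O(1)}(\mathbb E\,n_j+K).$$

There are $O(\log J)$ steps, and each final block has at most two leaves. By Markov's inequality, the number of cells is at most $M_{\max}/2$ with probability $0.99$. Together with the $O(K)$ marks from Phase 1, this stays within the cap $M_{\max}$.

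**Cost.** The cost does not depend on the number of tested nodes. By Lemma 1, it is at most

$$\frac C{\tau^2}\sum_jW_j\,j^4\log(2j)\sum_\kappa\kappa\min\{\kappa,\log^{13}(2+J/\kappa)\}\log(2+K/\kappa).$$

The inner sum runs over powers of two up to $O(k)$, where $k=\min(K,J)$. Its summand at $\kappa=k2^{-e}$, for $e\ge0$, is $O(2^{-e}(1+e)^{14})$ times its value at $k$. Also $\sum_jW_jj^4\log(2j)=O(J)$. By (1), the cost is $O(\rho\Phi/\tau^2)$.

### B.3 Tree Estimation

By (2), Phase 3 costs $O((\log^3K+\log^3L+\log^6J)/\tau^2)$. The last two terms in the numerator are $O(L)$, and so is the first when $K\le J^2$. When $J^2<K\le2^J$, we have $\log^3K\le2J^2\log(K/J)$. The cost is therefore $O((L+\Phi)/\tau^2)$.

For $t$ in a heavy leaf, $|\mu([z(t),t))|\le2\gamma\tau$. For $t$ in any other original leaf $x$, we have $|\mu([\min x,t))|\le4\gamma\tau$, and (7) applies. Adding the estimation error gives

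$$\|\widehat F-F_p\|_\infty\le25\gamma\tau=\tau/16.$$

The five failure events above have total probability at most $0.05$. This proves Lemma 2. ∎

### B.4 Proof of Theorem 1

Put $\tau_i=2^{-i}$. Suppose that $\|p-q_i\|\le\tau_i$ and $\mathrm{opt}_K(p)\le\gamma\tau_i$. By Lemma 2 and Hoeffding's inequality, a majority of the runs are accurate, except with probability $2^{-(n_0-i)}/10$. Their median is then within $\tau_i/16$ of $F_p$. Comparing $q'$ with $p^*$ gives

$$\|F_{q'}-F_p\|_\infty\le\tau_i/8+\gamma\tau_i\le\tau_i/4.$$

Thus $\|q'-p\|\le\tau_{i+1}$, and the update is accepted.

The failure probabilities sum to at most $0.1$. If $\mathrm{opt}_K(p)\le\gamma\tau_i$ at every stage, the final error is at most $\alpha$. Otherwise, let $i$ be the first stage at which this inequality fails. All updates from then on move the hypothesis by at most $4\tau_i$ in total. The final error is then at most $5\tau_i<2000\,\mathrm{opt}_K(p)$.

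The total cost is

$$O\Big((L+\rho\Phi)\sum_{i<n_0}4^i(n_0-i)\Big)=O\big((L+\rho\Phi)/\alpha^2\big).$$

For the variant, let $q$ range over all distributions, so that the approximation error is zero. In Phase 1, greedily cut $[d]$ into $O(\min(d,1/\tau))$ leaves, each a singleton or of $q$-mass at most $\gamma\tau$. Treat all non-singleton leaves as heavy. Skip Phase 2 and use the leaves as cells. There are $O(2^J)$ marks, and we use this as the cap in Phase 3. The arguments of B.1 and B.3 give the same accuracy at cost $O((L+J^3)/\tau^2)$. The rest of the proof is unchanged. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Two Information Bounds

Let $P_p$ be the law of the transcript when the data have law $p$. Divergences use natural logarithms.

**Lemma 4.** For any $\epsilon$-LDP protocol, any distribution $p$ and any random distribution $q$,

$$\mathbb E_q\,\mathrm{KL}(P_p\|P_q)\le4N\epsilon^2\sup_{|f|\le1}\mathbb E_q\langle f,q-p\rangle^2.$$

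*Proof.* Given the values $t_1,\dots,t_N$, the probability of a transcript $z$ factors as $\prod_ig_i^z(t_i)$. For a possible transcript, privacy gives $g_i^z(t)\le e^\epsilon g_i^z(t')$. Hence $P_q(z)/P_p(z)=\prod_i(1+y_i)$, where

$$y_i=2\epsilon\langle f_i^z,q-p\rangle,\qquad f_i^z=\frac1{2\epsilon}\Big(\frac{g_i^z}{\langle g_i^z,p\rangle}-1\Big).$$

Here $|f_i^z|\le1$ and $y_i\ge e^{-1}-1$. The factor $1+y_i$ is the likelihood ratio obtained by changing only user $i$'s distribution, so $y_i$ has mean zero under $P_p$. Apply $-\ln(1+y)\le-y+y^2$, which holds for $y\ge e^{-1}-1$. Then average over $q$, which is independent of $z\sim P_p$. ∎

Let $H=2\lfloor J/8\rfloor\ge4$, and consider an interval of $2^{H+1}$ values. For a dyadic subinterval $I$ of depth $j<H$, let $\psi_I$ equal $4/|I|$ times $+1,-1,-1,+1$ on its four quarters, and zero elsewhere. Then $F_{\psi_I}$ is a tent of height $1$ on the left half of $I$ and a tent of height $-1$ on the right half.

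Let $I_j(x)$ be the interval of depth $j$ that contains the value $x$. Put $s_j(x)=1$ if $x$ is in its left half, and $s_j(x)=-1$ otherwise. For a set $A$ of depths, define the *stack*

$$\Delta_{x,A}=\sum_{j\in A}s_j(x)\,\psi_{I_j(x)}.$$

It has total mass zero, at most $4|A|$ jumps, and absolute value at most $2$.

Write $\overline F_\mu(x)=(F_\mu(x)+F_\mu(x+1))/2$ and $T_j(x)=s_j(x)\overline F_{\psi_{I_j(x)}}(x)$. Then $T_j(x)\in[0,1]$ depends only on the position of $x$ within $I_{j+1}(x)$. It has mean $1/2$ for uniform $x$. Consequently, for every $A$,

$$\Pr\Big[\sum_{j\in A}T_j(x)\ge|A|/4\Big]\ge\frac13.\tag{8}$$

**Lemma 5.** Let $|f|\le1$, let $x$ be uniform, and put $Y_j=s_j(x)\langle f,\psi_{I_j(x)}\rangle$. The $Y_j$ are martingale differences, and

$$\sum_j\mathbb EY_j^2\le16,\qquad \Big\|\sum_jY_j\Big\|_{L^m}\le Cm\quad(m\ge1).$$

*Proof.* Given $I_j(x)$, the sign $s_j(x)$ is uniform, which gives the martingale property. Each $\psi_I$ is a multiple of the difference of the Haar functions of the two children of $I$. The $\psi_I$ are therefore orthogonal, with $\|\psi_I\|_2^2=16/|I|$.

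Bessel's inequality on a dyadic interval $I'$ gives $\sum_{I\subseteq I'}|I|\langle f,\psi_I\rangle^2\le16|I'|$. Equivalently,

$$\mathbb E\Big[\sum_{j\ge g}Y_j^2\,\Big|\,I_g(x)\Big]\le16\quad\text{for every }g.$$

Taking $g=0$ proves the first bound. The dyadic John–Nirenberg inequality [19] states that a centered dyadic martingale whose conditional remaining variances are all at most $b^2$ has $L^m$ norm at most $Cbm$. This proves the second. ∎

### C.2 Proof of Theorem 2

**The term $\Phi$.** Set

$$\kappa=\min\Big\{H,\Big\lfloor\frac{K-2}4\Big\rfloor\Big\},\qquad B=\min\Big\{2^H,\Big\lfloor\frac{K-2}{4\kappa}\Big\rfloor\Big\},\qquad a=\frac{12\alpha}\kappa.$$

Let $u$ be uniform on the first $B2^{H+1}\le2^{J/2+1}$ values. Divide these into $B$ intervals of length $2^{H+1}$. In each interval $b$, independently draw a stack $\Delta_b=\Delta_{x,A}$. Here $x$ is uniform and $A$ is a uniform set of $\kappa$ depths, jointly conditioned on the event in (8).

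For $\omega\in\{0,1\}^B$, put

$$p_\omega=u+a\sum_b\omega_b\Delta_b.$$

This is nonnegative, because $2a\le24\alpha\le2^{-J/2-1}$. It has at most $4\kappa B+2\le K$ constant pieces.

If $\omega_b=1$, some range inside interval $b$ differs from its $u$-mass by at least $3\alpha$. If $\omega_b=0$, no such range differs at all. Thus answers accurate to $\alpha$ determine $\omega$.

Let $P$ be the law of the transcript when $\omega$ is all ones, averaged over the stacks. Let $P^{(b)}$ be the corresponding law when only $\omega_b$ is zero. By Lemma 5 and (8), for $|f|\le1$,

$$\mathbb E\langle f,\Delta_b\rangle^2\le3\cdot\frac\kappa H\sum_j\mathbb EY_j^2\le\frac{48\kappa}H.$$

Fix the other stacks and apply Lemma 4. Joint convexity of divergence then gives

$$\mathrm{KL}(P^{(b)}\|P)\le\frac{CN\epsilon^2\alpha^2}{\kappa H}.$$

Let $D_b$ be the event that the decoded $\omega$ has its only zero at $b$. For an accurate protocol, $P^{(b)}(D_b)\ge2/3$. The events $D_b$ are disjoint and are all errors under $P$, so some $b$ has $P(D_b)\le1/(3B)$. Data processing gives

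$$\mathrm{KL}(P^{(b)}\|P)\ge\tfrac23\ln(3B)-\ln2\ge c\log(2B).$$

Therefore $N\epsilon^2\alpha^2\ge c\kappa H\log(2B)$. We have $\kappa=\Theta(\min(K,J))$ and $H=\Theta(J)$. Since $K\le2^J$, we also have $\log(2B)=\Omega(\log(2+K/J))$. By (1), $N\epsilon^2\alpha^2=\Omega(\Phi)$.

**The term $L$.** For $2\le t\le d$, let $p_t=(1-3\alpha)\delta_1+3\alpha\delta_t$, which lies in $\mathcal P_4$. Accurate answers determine $t$. Lemma 4 gives $\mathrm{KL}(P_{p_t}\|P_{\delta_1})\le144N\epsilon^2\alpha^2$. Fano's inequality now gives $N\epsilon^2\alpha^2=\Omega(L)$. ∎

### C.3 Proof of Theorem 3

**The instance.** Let $u$ be uniform on the first $2^{H+1}$ values, and let $\Delta_x$ be the stack that uses all $H$ depths. Put $a=24\alpha/H$ and $p_x=u+a\Delta_x$. As above, this is a distribution, and it has at most $4H+2\le K$ pieces.

Draw $x$ uniformly, conditioned on $\sum_{j\ge H/2}T_j(x)\ge H/8$. By (8), this event has probability at least $1/3$. It is independent of $I_{H/2}(x)$, so that interval remains uniform among its $2^{H/2}$ possibilities.

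Suppose that two admissible values $x,y$ lie in different intervals of depth $H/2$. Evaluate $\overline F_{\Delta_x-\Delta_y}$ at $x$. The terms before the last common interval of $x$ and $y$ cancel. The term for that interval is nonnegative. All later terms of $\Delta_y$ contribute zero. Hence

$$\overline F_{p_x-p_y}(x)\ge aH/8=3\alpha.$$

Accurate answers therefore determine $I_{H/2}(x)$.

**Growth of the likelihood ratio.** Let $P$ be the joint law of $x$ and the transcript. Let $P_0$ be the joint law when $x$ has the same distribution but the users sample from $u$. Let $\Lambda_e$ be the natural logarithm of the likelihood ratio of $P$ to $P_0$ after $e$ rounds, so $\Lambda_0=0$. Put

$$\Gamma=\max\{1,\ N\epsilon^2\alpha^2/J^2\}.$$

Condition on $x$, the public randomness and the first $e$ rounds. Let $R_i$ be the randomizers of the next round. The conditional mean of $\Lambda_{e+1}-\Lambda_e$ under $P$ is $\sum_i\mathrm{KL}(R_ip_x\|R_iu)$. Bounding each divergence by the chi-squared divergence shows that this is at most

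$$V_e=4\epsilon^2a^2\sum_i\mathbb E_{z\sim R_iu}\langle f_i^z,\Delta_x\rangle^2,$$

where $|f_i^z|\le1$ as in Lemma 4.

Under $P_0$, the value $x$ is independent of these randomizers. Its density relative to the uniform law is at most $3$. Lemma 5 and Minkowski's inequality therefore give $\|V_e\|_{L^m(P_0)}\le C\Gamma m^2$. For $m\ge2$, Hölder's inequality and $\mathbb E_{P_0}\exp(\Lambda_e)=1$ yield

$$\mathbb E_P\big[V_e\mathbf 1_{\Lambda_e\le m}\big]\le\|V_e\|_{L^m(P_0)}\,\big\|\exp(\Lambda_e)\mathbf 1_{\Lambda_e\le m}\big\|_{L^{m/(m-1)}(P_0)}\le C\Gamma m^2,$$

because the last norm is at most $\exp(1)$.

The negative part of a log-likelihood ratio has mean at most $1$. So for $m'>m$, Markov's inequality gives

$$P(\Lambda_e\le m,\ \Lambda_{e+1}>m')\le\frac{C\Gamma m^2+1}{m'-m}.$$

Set $m_0=2$ and $m_{e+1}=C_12^e\Gamma m_e^2$. For a large absolute constant $C_1$, the bound with $(m,m')=(m_e,m_{e+1})$ is at most $2^{-e}/20$. Thus $P(\Lambda_r>m_r)\le0.1$. Solving the recursion gives

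$$m_r\le(16C_1\Gamma)^{2^r-1}.$$

**Conclusion.** Under $P_0$, any guess of $I_{H/2}(x)$ is correct with probability at most $2^{-H/2}$. An accurate protocol must therefore satisfy

$$\tfrac23\le0.1+\exp(m_r)\,2^{-H/2}.$$

This forces $m_r\ge cJ$, and hence $\Gamma\ge cJ^{1/(2^r-1)}$, with $c$ independent of $r$. Finally, Theorem 2 with $\lceil J+2\rceil$ pieces gives $N\epsilon^2\alpha^2/J^2\ge c$. Therefore $N\epsilon^2\alpha^2/J^2\ge c\Gamma$, which proves the theorem. ∎
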